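\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Manufacturing Consent to a Data Sale\\ in Hotelling Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that knows consumers' locations in a Hotelling duopoly sells data to its uninformed competitor, but may share data only about consumers who opt in. We show that if the firms can commit to a randomized sharing mechanism, this requirement is essentially no constraint. Every outcome attainable without it can be approximated by a mechanism under which, in \emph{every} equilibrium, \emph{every} consumer strictly prefers to opt in. Consumers are paid nothing, and the conclusion holds approximately when they have small privacy costs. If the no-sharing price is unique, some such mechanism leaves every consumer strictly worse off in expectation. Under the same condition, we give an alternative regulation, based on a random control group and seller liability. It requires no knowledge of demand, protects every consumer in every equilibrium, and makes a Pareto-improving sale optimal for the firms.
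\end{abstract}

\section{Introduction}

Privacy law relies heavily on consent. Under the EU's General Data Protection Regulation, for example, consent is one of the main legal grounds on which a firm may pass a consumer's data to another firm. The economic reasoning is simple. A consumer who expects to be hurt by a transfer can refuse it, and so the transfers that take place should be those that help consumers.

Gradwohl and Tennenholtz \cite{GT} give this reasoning a formal basis for the case in which an incumbent sells data to a competitor. In their Hotelling model, the most profitable sale harms consumers, but other sales benefit everyone. If consumers must opt in, there is an equilibrium in which the firms choose a sale of the second kind. There are harmful equilibria as well, but the authors argue that the good one is focal for consumers.

The firms in \cite{GT} can only sell exact locations, whereas actual data products also include flags, scores, and noisy estimates. How much does opt-in restrict firms that design the data they sell? Can consumers at least protect themselves by coordinating on the equilibrium they like best? And if they cannot, is there a regulation that does protect them?

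We answer these questions in the market of \cite{GT}, for every distribution of consumers with a continuous positive density. The firms commit to a mechanism that turns the location of each consenting consumer into a possibly random label. The data-buyer sees the label and quotes a price, which we assume is at most the highest price that could ever win a sale. The data-holder then responds with a personalized price.

Our main result, Theorem~\ref{thm:main}, is that opt-in rules out essentially nothing. Take any outcome the firms could reach, with any information structure, if no consent were needed. There is a mechanism under which every equilibrium, pure or mixed, is arbitrarily close to that outcome and has every consumer strictly preferring to opt in. Consumers thus have no better equilibrium on which to coordinate. Whenever the no-sharing price is unique, the firms can in this way obtain unanimous consent to a sale that lowers every consumer's expected utility (Corollary~\ref{cor:harm}).

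Two devices drive the result. The first is \emph{seeding}. A small group of nearly indifferent consumers is given such good terms that it always opts in, and a trace of this group is placed in every label. A label that others avoid is therefore a cheap one. The second is \emph{sorting}. Everyone else has a small chance of drawing a label that brings a very low price, and this chance decreases with loyalty to the data-buyer. The consumers who refuse are therefore the most loyal ones. In fact, each of them would pay more than the price that refusers are quoted, and so that price cannot be optimal.

Both devices can be made arbitrarily small, but some randomness is essential. Exact locations and deterministic partitions always admit an equilibrium that harms nobody (Proposition~\ref{prop:det}). The contrast is sharper when opting in carries a small privacy cost. If revenue is single-peaked, exact locations then harm nobody in \emph{any} equilibrium (Proposition~\ref{prop:list}). Yet blurring locations by an amount proportional to the cost drives the price for refusers almost to its maximum, through iterated dominance (Theorem~\ref{thm:blur}). Noise that looks like a privacy safeguard can thus remove the protection that consent provides.

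Finally, we give a regulation that works whenever the no-sharing price is unique. The regulator withholds a random control group from the sale, and makes the data-holder refund the amount by which any quote exceeds the control group's quote. No consumer is then harmed in any equilibrium, and the Pareto-improving sale of \cite{GT} maximizes joint profits among all mechanisms (Theorem~\ref{thm:control}).

\paragraph{Organization of the paper}
After reviewing related work, we present the model in Section~\ref{sec:model}. Section~\ref{sec:det} treats deterministic sharing, Section~\ref{sec:seed} gives the central construction, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:cost} adds privacy costs, and Section~\ref{sec:control} analyzes the alternative regulation.

\paragraph{Related literature}
The closest work is \cite{GT}, from which we take the market and the question. Choe, Cong, and Wang \cite{CCW} also show that sharing data with a rival can soften competition. Bergemann, Brooks, and Morris \cite{BBM} and Elliott, Galeotti, Koh, and Li \cite{EGKL} study what general information structures can achieve when consumers have no say.

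When consumers control disclosure, Ali, Lewis, and Vasserman \cite{ALV} construct equilibria that benefit them, while Belleflamme and Vergote \cite{BV} show that the option to hide can backfire by raising the anonymous price. Ali, Kleiner, and Zhang \cite{AKZ} consider senders who never gain from full revelation, and show that every information-design payoff is approximated by \emph{some} equilibrium of the disclosure game. Their game also has an equilibrium with no disclosure, whereas our result concerns \emph{all} equilibria. Our reduction to finite partitions follows the same plan as their Lemma~2. The new step is Proposition~\ref{prop:consent}.

That step builds on the unraveling argument of Grossman \cite{Gr} and Milgrom \cite{Mi}. Classical unraveling ends in full revelation, and ours can be made to end near any information structure. Lizzeri \cite{Li} shows that privately informed sellers can be induced to pay for a nearly uninformative test, and we owe to that work the idea of governing participation with a small amount of disclosure. Ali, Haghpanah, Lin, and Siegel \cite{AHLS} use noisy tests to maximize a certifier's worst-equilibrium revenue from an initially uninformed agent. We also borrow the logic of divide-and-conquer from Segal \cite{Se}, and the use of small-probability rewards from Abreu and Matsushima \cite{AM}.

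A separate literature finds that consent fails because one consumer's data predicts another's type \cite{CJK,AMMO,BBG}. No such correlation is needed here.

\section{The Model}\label{sec:model}

A unit mass of consumers is distributed on $[0,1]$ with a continuous, strictly positive density. Firm $A$, the data-buyer, is located at $0$. Firm $B$, the data-holder, is located at $1$ and knows all locations. Production is costless, and we normalize the transportation cost to $1$. A consumer at $\theta$ who pays $p$ thus obtains $v-\theta-p$ from $A$ and $v-(1-\theta)-p$ from $B$, where $v>2$.

We describe a consumer by her \emph{loyalty} $x=1-2\theta\in[-1,1]$, the premium she is willing to pay for $A$'s good. Let $G$ be the distribution of $x$, with density $0<g_-\le g\le g_+$.

Firm $A$ quotes each consumer a price $p\in[0,1]$, and $B$ sees the quote and responds.\footnote{Quotes above $1$ never sell and are weakly dominated. Excluding them removes the equilibrium of \cite[Proposition 2]{GT}, but not those of the appendix of \cite{GT}.} If $x\ge p$, the consumer buys from $A$. If $x<p$, firm $B$ wins her at the price $p-x$ that leaves her indifferent. The payoffs of $A$, $B$, and the consumer are therefore
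\begin{equation}\label{eq:payoffs}
p\,\one\{x\ge p\},\qquad (p-x)^+,\qquad v-\theta-p .
\end{equation}
In particular, every consumer wants a low expected quote, whichever firm she buys from.

Let $D(p)=G([p,1])$, $R(p)=pD(p)$, and $\pi_0=\max_{p\in[0,1]}R(p)$. Without data sharing, $A$ quotes a maximizer of $R$ and earns $\pi_0\in(0,1)$. Whenever we refer to \emph{the} no-sharing price $p_0$, we assume that this maximizer is unique.

A \emph{mechanism} assigns to each $x$ a lottery over labels, among them a null label $\emptyset$ meaning that nothing is shared. Firm $A$ may pay $B$ a lump sum for the data, which does not affect later play. A mechanism is \emph{finite} if it has finitely many labels. A \emph{partition} gives each consumer a deterministic label $\ell(x)\in\{1,\dots,K\}$. A \emph{list}, the kind of mechanism studied in \cite{GT}, gives the label $x$ to consumers in some set and $\emptyset$ to the rest. All sets and maps are measurable. Events occur in the following order:
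\begin{enumerate}
\item The firms publicly commit to a mechanism.
\item Each consumer, knowing her loyalty, opts in or refuses.
\item Those who opt in are labeled by the mechanism. Those who refuse are labeled $\emptyset$.
\item Firm $A$ sees each consumer's label and quotes a price, and payoffs \eqref{eq:payoffs} are realized.
\end{enumerate}
Consumers thus consent to a stated policy. This differs from \cite{GT}, where the firms choose a list after seeing who opted in.

\begin{definition}\label{def:eq}
An \emph{equilibrium} is a profile of possibly mixed strategies such that (i) every consumer's choice is optimal; (ii) $A$'s quotes maximize its expected profit; and (iii) if all consumers who can receive a label have loyalty in $(0,b]$, then $A$ quotes at most $b$ at that label.
\end{definition}

Condition (iii) is our only restriction at labels that nobody generates. It holds in every perfect Bayesian equilibrium in which beliefs at a label are concentrated on those who can receive it. We write $q$ for the expected quote at $\emptyset$.

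The \emph{population} at a label is the measure $\mu\le G$ of consumers who generate it, and the \emph{revenue} of a price $p$ there is $p\,\mu([p,1])$. For finite mechanisms, revenue functions are Lipschitz with a common constant. Hence, at a label of positive mass, every price in the support of $A$'s quote is optimal. Moreover, when revenue functions converge uniformly, their maximizers eventually lie in any given neighborhood of the maximizers of the limit. We call this \emph{continuity of optimal prices}.

An \emph{outcome} is a joint distribution of loyalty $x$ and quote $P$. It is \emph{attainable} if it arises from some mechanism and some best reply of $A$ when consumers cannot refuse. Every equilibrium outcome under opt-in is attainable, since consumers' choices can be built into the mechanism. Two outcomes are \emph{within $\eps$} if they can be coupled so that $\E[\,|x-x'|+|P-P'|\,]\le\eps$. For attainable outcomes, consumer welfare and $B$'s profit then differ by at most $\eps$, and $A$'s profit by at most $3\sqrt\eps$.\footnote{The first two bounds follow from \eqref{eq:payoffs}. For the third, let $A$ lower every quote $P'$ by $\sqrt\eps$, stopping at $0$. Outside an event of probability $\sqrt\eps$, it then earns at least $P-2\sqrt\eps$ whenever $x\ge P$. The same holds with the outcomes exchanged.}

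\section{Deterministic Data-Sharing}\label{sec:det}

We begin by showing that commitment alone does not undo the protection found in \cite{GT}.

\begin{proposition}\label{prop:det}
Fix a maximizer $p$ of $R$. Under every list and every partition, there is an equilibrium in which no consumer is quoted more than $p$.
\end{proposition}

\begin{proof}
Call a label other than $\emptyset$ \emph{low} if all its recipients have $x<p$. Let the consumers with low labels opt in, and let all others refuse. At a low label, $A$ quotes its lowest optimal price, which is at most $p$. At any other label except $\emptyset$, it quotes the loyalty of some recipient with $x\ge p$. At $\emptyset$ it quotes $p$. This is optimal because revenue there is at most $R$, with equality at $p$. Given these quotes, no consumer gains by deviating.
\end{proof}

This equilibrium rests on $A$ being pessimistic about the labels that consumers avoid. The next section shows how the firms can rule out such pessimism. We will use one fact that holds for all mechanisms.

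\begin{lemma}\label{lem:floor}
In every equilibrium of every mechanism, $q\ge\pi_0$.
\end{lemma}

\begin{proof}
Each consumer can refuse, so her expected quote is at most $q$. Hence $A$'s profit is at most $q$. But $A$ can earn $\pi_0$ by ignoring the labels.
\end{proof}

\begin{example}\label{ex:base}
With uniformly distributed consumers, $R(p)=p(1-p)/2$ and $p_0=1/2$. Without sharing, profits are $\pi_A=1/8$ and $\pi_B=9/16$, and consumer welfare is $v-1$.
\end{example}

\section{Seeding, Sorting, and Unanimous Opt-In}\label{sec:seed}

In this section we show that every partition is arbitrarily close to a mechanism that nobody refuses.

\begin{proposition}\label{prop:consent}
For every partition $\ell$ and every $\eps>0$ there is a finite mechanism with the following properties.
\begin{enumerate}
\item[(a)] If all opt in, a consumer drawn from $G$ receives the label $\ell(x)$ with probability at least $1-\eps$. Each individual consumer receives either $\ell(x)$ or $\emptyset$ with probability at least $1-\eps$.
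\item[(b)] An equilibrium exists. In every equilibrium, every consumer strictly prefers to opt in, and every quote at $\emptyset$ is at least $1-\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
To the labels $1,\dots,K$ and $\emptyset$ we add a \emph{certificate} $\star$ and a \emph{coupon} $\diamond$. For a small $\delta>0$, call the consumers in $Z=[\delta/2,\delta]$ \emph{seeds}, and let $z=G(Z)$. Call the consumers in $T=[1-\xi,1]$ \emph{anchors}, where $\xi$ is defined by $G(T)=2z$. Call all others \emph{ordinary}. Set
\[
m=\frac{\delta^2z}{K+1},\qquad \beta=\frac{\delta m}{4},\qquad \rho(x)=\frac{\beta(2-x)}{3}.
\]
Note that $\rho$ is strictly decreasing and takes values in $(0,\beta]$. Take $\delta$ small enough that
\[
\delta\le\min\{\eps,\pi_0/3\},\qquad \xi\le\min\{\eps,1-\pi_0\},\qquad 3z+\beta\le\eps .
\]
The mechanism is as follows.
\begin{itemize}
\item A seed receives $\emptyset$ with probability $1-\delta$, the certificate with probability $\delta(1-\delta)$, and each of $\diamond,1,\dots,K$ with probability $\delta^2/(K+1)$.
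\item An anchor receives the coupon with probability $\rho(x)$, and otherwise $\emptyset$.
\item An ordinary consumer receives the coupon with probability $\rho(x)$, and otherwise $\ell(x)$.
\end{itemize}
Part (a) is immediate. For part (b), fix an equilibrium, and let $P_s$ be the expected quote at label $s$. By Lemma~\ref{lem:floor}, $q\ge\pi_0\ge3\delta$.

\emph{Step 1: seeds opt in.} Only seeds can receive the certificate, so $P_\star\le\delta$ by condition (iii). Conditional on not drawing $\emptyset$, a seed who opts in therefore has an expected quote of at most $(1-\delta)\delta+\delta<q$. So every seed strictly prefers to opt in. Consequently, each of the labels $\diamond,1,\dots,K$ contains a mass $m$ of seeds.

\emph{Step 2: the coupon is cheap.} At the coupon, the price $\delta/2$ earns at least $\delta m/2$. A price above $\delta$ sells to no seed, and so earns at most $\beta<\delta m/2$. Thus $P_\diamond\le\delta<q$. In particular, every anchor strictly prefers to opt in.

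\emph{Step 3: sorting.} We claim that an ordinary consumer $x$ who does not strictly prefer to opt in satisfies
\begin{equation}\label{eq:sort}
x\ \ge\ P_{\ell(x)}\ >\ q .
\end{equation}
Let $k=\ell(x)$. Her expected quote from opting in is
\[
e_k(x)=(1-\rho(x))P_k+\rho(x)P_\diamond ,
\]
and by assumption $e_k(x)\ge q$. Since $P_\diamond<q$ and $\rho(x)>0$, we get $P_k>q$. Hence $P_k>P_\diamond$, and so $e_k$ is strictly increasing.

Now consider the highest price in the support of $A$'s quote at label $k$. It is at least $P_k>\delta$, so it sells to no seed. It is optimal, and the label contains seeds, so its revenue is positive. Therefore some ordinary consumer $y\ge P_k$ with $\ell(y)=k$ opts in with positive probability. For her, $e_k(y)\le q\le e_k(x)$. Thus $x\ge y\ge P_k$, proving \eqref{eq:sort}.

\emph{Step 4: unraveling.} Let $b$ be the smallest of $1-\xi$ and those $P_1,\dots,P_K$ that exceed $q$. Then $b\ge\pi_0$. By \eqref{eq:sort}, the population at $\emptyset$ consists of a mass at most $z$ of seeds, and a mass $N$ of consumers with $x\ge b$. The anchors ensure that $N\ge(1-\beta)2z\ge z$. At $\emptyset$, then, the price $b$ earns $bN$, a price in $(\delta,b)$ earns less, and a price of at most $\delta$ earns at most $2\delta N<bN$. So every quote at $\emptyset$ is at least $b$, and $q\ge b$.

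It follows that $b$ is not one of the $P_k$ exceeding $q$. Thus $b=1-\xi\le q$. Every ordinary consumer has $x<1-\xi\le q$, and so by \eqref{eq:sort} strictly prefers to opt in.

\emph{Existence.} Let everyone opt in, and let $A$ best-respond. As in Step 4, quotes at $\emptyset$ are at least $1-\xi$. Quotes at $\star$ and $\diamond$ are at most $\delta$. Quotes at $1,\dots,K$ are at most $1-\xi$, since these labels contain seeds and no anchors. So opting in is optimal.
\end{proof}

\begin{remark}
In equilibrium all labels, including $\emptyset$, have positive mass. Unanimous consent is thus not sustained by beliefs off the equilibrium path.
\end{remark}

\section{The Limits of Consumer Opt-In}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every attainable outcome $\Gamma$ and every $\eps>0$ there is a finite mechanism that has an equilibrium, and in each of whose equilibria every consumer strictly prefers to opt in and the outcome is within $\eps$ of $\Gamma$.
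\end{theorem}

Since every equilibrium outcome is attainable, this is a characterization. The outcomes that firms can approximately force in all equilibria under opt-in are, up to closure, exactly those they can reach in some equilibrium without it.

The remaining difficulty is that $\Gamma$ may rely on $A$ breaking ties in a particular way. We remove the ties by adding to each segment a few consumers whose loyalty is near the intended quote.

\begin{proof}
Fix $\eta\in(0,1/4)$, and let $\tau,h\in(0,\eta)$ be chosen below. Divide $[0,1]$ into $J_1=[0,\tau)$, $J_K=[1-\tau,1]$, and intervals $J_2,\dots,J_{K-1}$ of length at most $h$ with left endpoints $p_k$. Let $G_k=\Gamma(\,\cdot\times J_k)$, let $w_k$ be its mass, and let $R_k$ be its revenue function. Under $\Gamma$, firm $A$ does not gain by replacing all quotes in $J_k$ with a fixed price. So $\max R_k\le\E_\Gamma[P\,\one\{x\ge P,\ P\in J_k\}]$, which gives
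\begin{equation}\label{eq:obey}
\max R_1\le\tau,\qquad \max R_K\le D(1-\tau),\qquad \max R_k\le R_k(p_k)+hw_k\quad(1<k<K).
\end{equation}
Writing $G|_I$ for the restriction of $G$ to $I$, define
\[
\nu_1=\eta\,G|_{[\eta/2,\,\eta]},\qquad \nu_K=\eta\,G|_{[1-\eta/2,\,1]},\qquad \nu_k=\eta w_k\,G|_{[p_k,\,p_k+\tau]}\quad(1<k<K),
\]
and let $|\nu_k|$ denote the mass of $\nu_k$. Let $\mu_k=(1-2\eta)G_k+\nu_k$. Since $\sum_k\nu_k\le2\eta G$, the remainder $\mu_0=G-\sum_{k\ge1}\mu_k$ is a nonnegative measure.

Choose $\tau$ so that $\tau<\eta|\nu_1|/2$ and $D(1-\tau)<\eta|\nu_K|/2$, and then choose $h<\eta g_-\tau^2$. By \eqref{eq:obey}:
\begin{itemize}
\item Under $\mu_1$, the price $\eta/2$ earns more than any price above $\eta$.
\item Under $\mu_K$, the price $1-\eta/2$ earns more than any price below $1-\eta$.
\item Under any other $\mu_k$ with $w_k>0$, the price $p_k$ earns more than any $p$ with $|p-p_k|>\tau$. Indeed, moving from $p_k$ to $p$ gains at most $hw_k$ on $G_k$. Since $p_k\ge\tau$, it loses at least $\tau|\nu_k|\ge\eta w_kg_-\tau^2$ on $\nu_k$.
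\end{itemize}
Thus, whenever $w_k>0$, every optimal price for $\mu_k$ is within $2\eta$ of every point of $J_k$.

Next, cut $[-1,1]$ into $n$ equal intervals, and split each such interval $I$ into subintervals of $G$-mass $\mu_0(I),\dots,\mu_K(I)$. Labeling these $0,\dots,K$ defines a partition. Apply Proposition~\ref{prop:consent} to it with parameter $1/n$. In every equilibrium all consumers opt in, and so the revenue function at label $k$ is uniformly within $(2g_++1)/n$ of that of $\mu_k$. By continuity of optimal prices, for large $n$ every quote at a label $k\ge1$ with $w_k>0$ is within $3\eta$ of every point of $J_k$.

Finally, we couple the outcomes. For each $I$ and $k\ge1$, cell $k$ contains a mass $\mu_k(I)\ge(1-2\eta)\Gamma(I\times J_k)$ of consumers from $I$. Match a $1-2\eta$ fraction of the $\Gamma$-mass of $I\times J_k$ with these consumers. With probability at least $1-2\eta-1/n$, a consumer is matched and receives her cell's label, and then $|x-x'|+|P-P'|\le2/n+3\eta$. Otherwise this distance is at most $3$. The outcome is therefore within $9\eta+5/n$ of $\Gamma$, which is at most $\eps$ for small $\eta$ and large $n$.
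\end{proof}

One might hope that unanimous consent at least implies that somebody benefits. It does not.

\begin{corollary}\label{cor:harm}
Suppose the no-sharing price $p_0$ is unique. There is a finite mechanism that has an equilibrium, and in each of whose equilibria every consumer strictly prefers to opt in, every consumer has strictly lower expected utility than without sharing, and both firms earn strictly more even if the data is free.
\end{corollary}

\begin{proof}
We first find a two-cell partition in which all optimal prices exceed $p_0$. Fix $\kappa>p_0/(1-p_0)$. For small $u>0$, let $a=G([p_0,p_0+u))$ and define $y$ by $D(y)=\kappa a$. The cells are $H=[p_0,p_0+u)\cup[y,1]$ and its complement. As $u\to0$, we have $y\to1$ and $u=O(a)$.

In $H$, a price of at most $p_0$ earns at most $p_0(1+\kappa)a$. For small $u$ this is less than the revenue $y\kappa a$ of the price $y$.

In the complement, a price $p\le p_0$ earns $R(p)-p(1+\kappa)a$. The maximizers of this expression over $[0,p_0]$ converge to $p_0$, so it is at most $\pi_0-p_0(1+\kappa)a+o(a)$. Since $R'(p_0)=0$, the price $p_0+u$ earns $R(p_0+u)-(p_0+u)\kappa a=\pi_0-p_0\kappa a+o(a)$, which is larger for small $u$.

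Fix such a $u$ and apply Proposition~\ref{prop:consent}. By continuity of optimal prices, there is a $p_1>p_0$ such that, for all small $\eps$, every equilibrium quote at the two cell labels and at $\emptyset$ is at least $p_1$. For small $\eps$, each consumer's expected quote is then at least $(1-\eps)p_1>p_0$, and $B$ earns at least $(1-\eps)\E(p_1-x)^+>\E(p_0-x)^+$. Firm $A$ earns more than $\pi_0$, because quoting $p_0$ everywhere is feasible and is not optimal.
\end{proof}

\begin{example}
With uniformly distributed consumers, let $B$ report only whether $x\in[3/5,3/4)$. In that cell the optimal price is $3/5$. In the other cell it is $3/4$: this price earns $3/32$, while a price $p<3/5$ earns $p(17/20-p)/2\le289/3200<3/32$. After seeding and sorting, all consumers opt in in every equilibrium. Yet as $\eps\to0$ their average quote tends to about $0.74$, compared with $0.5$ in Example~\ref{ex:base}. Firm $A$'s profit rises from $0.125$ to about $0.139$, and $B$'s from $0.5625$ to $0.76$.
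\end{example}

\begin{remark}
Two features are essential. The first is that some label can only be received by some consumers. Otherwise $A$ could quote a no-sharing price at all labels, and nobody would need to opt in. The second is competition, which makes a low quote valuable to every consumer. A monopolist could quote the highest value consistent with each label other than $\emptyset$, leaving no surplus there, and again nobody would need to opt in. The Hotelling structure itself is not essential: Appendix~\ref{apx:comp} proves the theorem for competitive credit and insurance markets.
\end{remark}

\section{Privacy Costs}\label{sec:cost}

Suppose now that each consumer bears a privately known cost $c\in\mathbb{R}\cup\{\infty\}$ if she opts in. Costs may be arbitrarily correlated with loyalty, and the mechanism cannot depend on them. We first observe that Theorem~\ref{thm:main} survives small costs, together with a small group of consumers who never consent. The proof is in Appendix~\ref{apx:cost}.

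\begin{proposition}\label{prop:robust}
Every finite mechanism has an equilibrium under every distribution of costs. For the mechanism of Theorem~\ref{thm:main} there is a $\gamma>0$ such that, if $\Pr(|c|>\gamma)\le\gamma$, then in every equilibrium a mass at least $1-\eps$ opts in and the outcome is within $2\eps$ of $\Gamma$.
\end{proposition}

\subsection{Exact and Blurred Locations}

For lists, a small cost greatly strengthens the protection of opt-in, because it eliminates the harmful equilibria.

\begin{proposition}\label{prop:list}
Suppose $p_0$ is the only local maximizer of $R$ in $(0,1)$, and all costs are at least some $\underline c>0$. Then under every list, in every equilibrium, no consumer is worse off than without sharing.
\end{proposition}

\begin{proof}
Almost every consumer with $x>0$ whose location is shared is quoted $x$. Hence almost all consumers with $x>(q-\underline c)^+$ generate $\emptyset$, and revenue at $\emptyset$ equals $R$ on $((q-\underline c)^+,1]$. The highest price in the support of the quote at $\emptyset$ is at least $q$, and lies in $(0,1)$ because it earns positive revenue. It is therefore a local maximizer of $R$, and equals $p_0$. So $q\le p_0$, and every consumer can secure her no-sharing utility by refusing.
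\end{proof}

A little noise reverses this conclusion. The noise needed is only proportional to the cost.

\begin{theorem}\label{thm:blur}
Let $C=72(2g_+/g_-+1)/g_-$, and suppose all costs are at most $\bar c$, where $0<\bar c\le1/(2C)$. Let $w=9\bar c$ and $\xi=C\bar c$. Give each consumer with $0<x<1-\xi$ the label $x-U$, where $U$ is uniform on $[0,w]$, and give all others $\emptyset$. Then an equilibrium exists. In every equilibrium, each consumer with $0<x<1-\xi$ opts in and is almost surely quoted within $w$ of $x$, and all others are quoted at least $1-\xi$.
\end{theorem}

\begin{proof}
Let $y_0=(8g_+/g_-+2)w$, so that $g_-\xi/2=y_0+2w$. By condition (iii), the quote at label $s$ is at most $s+w$.

Consumers in $[1-\xi,1]$ always generate $\emptyset$, so the price $1-\xi\ge1/2$ earns at least $y_0+2w$ there. No price earns more than itself, so every quote at $\emptyset$ is at least $y_0+2w$, and $y_0<1-\xi$. A consumer with $0<x<y_0$ who opts in is quoted less than $y_0+w$. Since $\bar c<w$, she opts in.

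Now suppose that all consumers in $(0,y)$ opt in, where $y_0\le y\le1-\xi$. Then every quote at $\emptyset$ is at least $y$. Consider a label $s\in[y-w,\,y-w/8]$. Its population lies in $[s,s+w]$. Up to the common factor $1/w$, its density is at most $g_+$, and is at least $g_-$ on $[s,s+w/8)$. Prices outside $[s,s+w]$ are worse than $s$. Raising the price from $s$ to $p\in(s,s+w]$ changes revenue by at most
\[
(p-s)g_+w-s\,g_-\min\{p-s,\,w/8\}\ \le\ (p-s)\left(g_+w-\frac{s\,g_-}{8}\right)\ <\ 0,
\]
because $s\ge y_0-w>8wg_+/g_-$. So $A$ quotes $s$ at almost every such label.

Consider a consumer $x<1-\xi$ in $[y,y+w/8)$. If $U\ge w/4$, her label is in the range above and she is quoted $x-U$. With the remaining probability $1/4$, she is quoted at most $x-U+w$. Her expected quote is thus at most $x-w/4<y-w/8$. Since $\bar c<w/8$, she opts in.

After finitely many repetitions, all of $(0,1-\xi)$ opts in. Quotes at $\emptyset$ are then at least $1-\xi$, and the quote at almost every label $s$ lies in $[s,s+w]$. For existence, let all of $(0,1-\xi)$ opt in, let the others do so exactly when $c<0$, and let $A$ quote its lowest optimal price at each label. The bounds above, with $y=x$ when $x\ge y_0$, show that no consumer gains by deviating.
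\end{proof}

After imposing condition (iii), this proof only deletes strictly dominated strategies. It does not require consumers to predict one another's choices correctly.

\begin{example}
Let consumers be uniformly distributed, with a common cost $c>0$. Under any list, nobody is harmed in any equilibrium. Under blurring, as $c\to0$, equilibrium profits tend to $\pi_A=1/4$ and $\pi_B=3/4$, and consumer welfare to $v-5/4$. These are the limiting payoffs of the unregulated mechanism in the appendix of \cite{GT}.
\end{example}

\subsection{Boycotts}

What if a substantial group is committed to refusing? The next result, proved in Appendix~\ref{apx:cost}, gives the exact price ceiling that such a group secures.

\begin{proposition}\label{prop:boycott}
Suppose $R$ is strictly concave on $[0,1]$. Let a fraction $\lambda\in(0,1)$ of consumers, independent of loyalty, never opt in, and let the rest have zero cost. Let $q_\lambda$ be the unique solution in $(0,1)$ of $D(q)=\lambda q\,g(q)$. Then $q\le q_\lambda$ in every equilibrium of every mechanism. For every $\eps>0$ there is a finite mechanism with $q\ge q_\lambda-\eps$ in every equilibrium.
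\end{proposition}

With uniformly distributed consumers, $q_\lambda=1/(1+\lambda)$. Even if half of all consumers boycott, the firms can raise the boycotters' quote from $1/2$ to nearly $2/3$.

\section{Control Groups and Seller Liability}\label{sec:control}

Opt-in guarantees each consumer the price quoted to those who refuse. It fails because the firms can influence who these consumers are. This suggests tying the guarantee to a group that the firms cannot influence.

Under the \emph{control-group rule}, no consent is sought. Instead, the regulator draws a fraction $\lambda\in(0,1)$ of consumers uniformly at random, and replaces their labels with a special control label. Let $p^c$ be $A$'s quote at that label. Any other consumer who is quoted $P$ receives $(P-p^c)^+$ from $B$, whichever firm she buys from. As before, $A$ pays a lump sum and then sets its own quotes. The regulator needs to observe these quotes, but neither $G$ nor any location.

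\begin{theorem}\label{thm:control}
Suppose the no-sharing price $p_0$ is unique and there are no privacy costs. Under the control-group rule:
\begin{enumerate}
\item[(a)] In every equilibrium of every mechanism, every consumer's realized utility is at least her no-sharing utility.
\item[(b)] The list $[p_0/2,p_0]$ has a unique equilibrium outcome. This outcome maximizes joint profits, net of refunds, over all mechanisms and equilibria. It strictly raises both joint profits and consumer welfare relative to no sharing.
\item[(c)] Every other maximizer gives almost every consumer the same supplier and the same utility as this list.
\end{enumerate}
\end{theorem}

The list $[p_0/2,p_0]$ is the Pareto-improving mechanism of \cite[Proposition 3]{GT}, written in terms of loyalty.

\begin{proof}
Refunds do not enter $A$'s payoff, and do not depend on $B$'s price or on the purchase. So behavior after a quote is unchanged. The control population is $\lambda G$, so $p^c=p_0$. A consumer quoted $P$ thus obtains $v-\theta-\min\{P,p_0\}$, which proves (a).

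By \eqref{eq:payoffs}, the net joint profit from a consumer outside the control group is
\[
\min\{P,p_0\}-x\,\one\{x<P\}.
\]
We maximize this pointwise over $P$.
\begin{itemize}
\item If $x>p_0$, the maximum is $p_0$, attained exactly when $p_0\le P\le x$.
\item If $p_0/2<x<p_0$, a quote $P>x$ yields at most $p_0-x<x$. The maximum is $x$, attained exactly when $P=x$.
\item If $x<p_0/2$, the maximum is $p_0-x$, attained exactly when $P\ge p_0$.
\end{itemize}
Under the list, almost every listed consumer is quoted $x$. Revenue at $\emptyset$ is at most $(1-\lambda)R$, with equality at $p_0$, so all others are quoted $p_0$. The list therefore attains the pointwise maximum almost everywhere. Outside the control group, on $(p_0/2,p_0)$ it raises joint profit from $p_0-x$ to $x$ and lowers the quote from $p_0$ to $x$. Elsewhere it changes nothing. This proves (b).

Any other maximizer must also attain the pointwise maximum almost surely. In each of the three cases, this determines both the supplier and $\min\{P,p_0\}$, which proves (c).
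\end{proof}

\section{Conclusion}

In the Hotelling market, consumer opt-in can protect consumers against the sale of exact locations. Against firms that can commit to randomized labels, it offers essentially no protection: they can approximate any attainable outcome, in every equilibrium and with unanimous consent. A high opt-in rate is therefore not evidence that consumers benefit. When the no-sharing price is unique, a guarantee tied to a random control group restores the protection and preserves the gains from Pareto-improving trade. Whether the main theorem extends to several differentiated data-buyers remains open.

\appendix

\section{Additional Proofs on Privacy Costs}\label{apx:cost}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Fix a finite mechanism. Given $A$'s strategy, let $\Delta(x)\in[-1,1]$ be $q$ minus the expected quote of $x$ from opting in. Truncating costs to $[-2,2]$ changes no consumer's choice.

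Consider a two-player game. One player chooses opt-in probabilities $a(x,c)\in[0,1]$, with the weak$^*$ topology of $L^\infty$, to maximize $\E[a(x,c)(\Delta(x)-c)]$. The other is $A$, who chooses for each label a distribution over the closed interval of quotes allowed by (iii), with the weak topology. Both strategy sets are compact and convex, and each payoff is affine in the player's own strategy. Weak$^*$ convergence of $a$ makes the revenue functions converge pointwise, and hence uniformly by the common Lipschitz bound. So payoffs are jointly continuous. By the fixed point theorem of \cite{Gl}, a game with these properties has a Nash equilibrium. Adjusting $a$ on a null set gives an equilibrium in our sense.

Suppose the second claim fails. Then there are equilibria violating it, for cost distributions with $\Pr(|c|>1/n)\le1/n$. Let $\alpha_n(x)$ be the probability that a consumer of loyalty $x$ opts in. Along a subsequence, $\alpha_n$ converges weak$^*$ to some $\alpha$, and $A$'s strategies converge weakly. By joint continuity, the limit strategy of $A$ is a best reply to $\alpha$, and it satisfies (iii). Since there are finitely many labels, $\Delta_n\to\Delta$ uniformly. Hence $\alpha=1$ almost everywhere on $\{\Delta>0\}$, and $\alpha=0$ almost everywhere on $\{\Delta<0\}$.

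Up to a null set, the limit is thus an equilibrium without costs. By Theorem~\ref{thm:main}, all consumers opt in and the outcome is within $\eps$ of $\Gamma$. Along the subsequence, the opt-in masses converge to $1$ and the outcomes converge weakly. On a compact space, weak convergence implies convergence in our coupling distance. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boycott}]
Let $\Phi(p)=D(p)-\lambda pg(p)=\lambda R'(p)+(1-\lambda)D(p)$. This function is continuous and strictly decreasing, with $\Phi(0)>0>\Phi(1)$. Its unique root is $q_\lambda$.

The population at $\emptyset$ has density between $\lambda g$ and $g$. An optimal price $p$ there earns at least $\lambda\pi_0$, so $p\ge\lambda\pi_0$. Lowering it by $u$ gains at least $(p-u)\lambda G([p-u,p))$ and loses at most $uD(p)$. Letting $u\to0$ gives $\Phi(p)\ge0$. Hence $q\le q_\lambda$.

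For the second claim, fix a small $h\le\eps$ and partition $[-1,1]$ into intervals of length at most $h$. Take the mechanism of Proposition~\ref{prop:consent} with parameter $h$ and with $\delta<\lambda\pi_0$. Lemma~\ref{lem:floor} and Steps 1--3 remain valid for the consumers outside the boycott, since scaling a population by $1-\lambda$ does not change its optimal prices. Below, we measure these consumers before scaling. If $q\ge1-\xi$ we are done. Otherwise the number $b$ of Step 4 exceeds $q$, and the mass $N$ of anchors and ordinary consumers at $\emptyset$ lies in $[b,1]$.

Consider a cell $k$ with left endpoint $a_k>q+h$, and let $n_k$ be the mass of ordinary consumers at label $k$. If $n_k>0$, then $(1-\beta)P_k\le q$, so $P_k\le q+\beta<a_k$. Some optimal price is therefore below $a_k$. It is at most $\delta$, because prices in $(\delta,a_k)$ earn less than $a_k$ does. Thus $\delta(m+n_k)\ge a_kn_k\ge3\delta n_k$, and so $n_k\le m$. These cells cover $(q+2h,1]$. Their labels hold a mass at most $Km\le z$ of ordinary consumers, and the coupon holds a mass at most $\beta$ of non-seeds. Hence
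\[
N\ \ge\ D(q+2h)-z-\beta\ \ge\ D(q)-(2g_++1)h .
\]
Let $p$ be the lowest price in the support of the quote at $\emptyset$, so that $\delta<p\le q<b$. Near $p$, the revenue of a price $p'$ at $\emptyset$ is $\lambda R(p')+(1-\lambda)Np'$. So $\lambda R'(p)+(1-\lambda)N=0$. By concavity $R'(q)\le R'(p)$, and therefore $\Phi(q)\le(2g_++1)h$. For small $h$ this forces $q\ge q_\lambda-\eps$.
\end{proof}

\section{Competitive Credit and Insurance Markets}\label{apx:comp}

Let $x\in[0,1]$ now be the expected cost of serving a consumer, with a continuous positive density. Competing data-buyers see the same label and quote the conditional mean of $x$. At a label of mass zero, they quote at most the supremum of $x$ over those who can receive it. Consumers minimize their expected quotes.

\begin{proposition}
Theorem~\ref{thm:main} holds in this market.
\end{proposition}

\begin{proof}
The average quote is $\E x$, so Lemma~\ref{lem:floor} holds with $\pi_0$ replaced by $\E x$. Use the mechanism of Proposition~\ref{prop:consent}, with one change: a seed receives the certificate with probability $1-\delta$, and each of $\diamond,1,\dots,K$ with probability $\delta/(K+1)$. Accordingly, set $m=\delta z/(K+1)$.

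Step 1 is unchanged. In Step 2, $P_\diamond\le\delta+\beta/m\le2\delta<q$. In Step 3, a conditional mean $P_k>\delta$ again requires some ordinary consumer $y\ge P_k$ in cell $k$ to opt in, and so \eqref{eq:sort} holds. In Step 4, the population at $\emptyset$ has positive mass and lies entirely in $[b,1]$. So $q\ge b$, and the conclusion follows as before. If all opt in, then $q\ge1-\xi$ and all other quotes are at most $1-\xi$, which gives existence.

For the approximation, divide $[0,1]$ into intervals $J_k$ of length at most $\eta$ and take $\mu_k=G_k$. Since $\E_\Gamma[x\mid P]=P$, the mean of each nonzero $G_k$ lies in $J_k$. Means are continuous in the population at labels of positive mass, so the last two paragraphs of the proof of Theorem~\ref{thm:main} apply.
\end{proof}

\end{document}
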